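# Global Linear Convergence of Douglas-Rachford on Random Conic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Faust and Fawzi showed that, on a random linear program with $n$ variables and $m$ constraints, Douglas-Rachford splitting (DRS) eventually converges at a rate $r$ with $1-r^2$ of order $1/(m(n-m))$. Their analysis does not bound the length of the preceding phase, and does not cover other cones. We prove a global result for every closed convex cone. For Gaussian data conditioned on solvability, with probability $1-\delta$, DRS started at the origin contracts at *every* iteration, with $1-r^2\ge c\,\delta^4/(\Theta^2m(n-m))$. Here $c>0$ is an absolute constant and $\Theta$ bounds two ratios of consecutive intrinsic volumes of the cone. For self-dual cones, $\Theta$ is bounded when $m/n$ stays away from $0$ and $1$. In that regime, and for fixed $\delta$, random linear, second-order cone and semidefinite programs are solved to relative accuracy $\epsilon$ in $O(n^2\log(1/\epsilon))$ iterations, or $O(n\log(1/\epsilon))$ with anchoring and restarts. For linear programs in the same regime, the bound on $1-r^2$ has the optimal order. We also treat linear programs with any fixed matrix, random column signs and Gaussian data. The main tool is a dimension-free maximal inequality for a class of firmly nonexpansive maps.

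## 1. Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone, with dual $\mathcal K^*$ and polar $\mathcal K^\circ=-\mathcal K^*$. Given $\bar x,c\in\mathbb R^n$ and $A\in\mathbb R^{m\times n}$ of rank $m$, where $1\le m<n$, we consider the *conic program*

$$\text{minimise }\langle c,x\rangle\quad\text{s.t.}\quad Ax=A\bar x,\quad x\in\mathcal K,\tag{1}$$

and its dual

$$\text{maximise }\langle A\bar x,y\rangle\quad\text{s.t.}\quad s:=c-A^\top y\in\mathcal K^*.\tag{2}$$

We call the instance *solvable* if it has a feasible pair $(x,s)$ with $\langle x,s\rangle=0$, that is, an optimal pair with no duality gap.

Douglas-Rachford splitting (Lions & Mercier, 1979), which is equivalent to ADMM, underlies widely used solvers for (1) (O'Donoghue et al., 2016). Write $\Pi$ for Euclidean projection, $L=\ker A$ and $\hat z=\Pi_{L^\perp}\bar x-\Pi_Lc$. The method iterates the operator

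$$T(z)=\Pi_L\Pi_{\mathcal K}(z)+\Pi_{L^\perp}\Pi_{\mathcal K^\circ}(z)+\hat z .$$

> **Algorithm 1** (DRS). Given $z^0$, set $z^{k+1}=T(z^k)$ for $k\ge0$. The primal and dual estimates are $\Pi_{\mathcal K}(z^k)$ and $\Pi_{\mathcal K^*}(-z^k)$.

How many iterations does this method need to reach high accuracy on a typical instance? For $\mathcal K=\mathbb R^n_+$, Faust & Fawzi (2022) determined the distribution of the rate that applies once the optimal basis has been identified. From then on the iteration is affine, and the rate is the cosine of an angle between two subspaces. An iteration count also requires control of the earlier, nonlinear phase. For a curved cone, such as the semidefinite cone, the iteration need never become affine.

### 1.1. Contributions

We bound the rate along the whole trajectory, for an arbitrary cone. The cone enters only through its intrinsic volumes $v_0,\dots,v_n$, a probability vector recalled in Section 2.3. When $v_m>0$, put

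$$\Theta=\max\Big\{1,\ \frac{v_{m-1}}{v_m},\ \frac{v_{m+1}}{v_m}\Big\}.$$

Throughout, $E$ is the event that the instance is solvable, and $C$ is a sufficiently large absolute constant.

**Theorem 1.1.** *Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone with $v_m>0$. Let the entries of $A,\bar x,c$ be independent $\mathcal N(0,1)$ variables. For $\delta\in(0,\frac12)$ set*

$$R=\frac{C\sqrt{m(n-m)}}{\delta},\qquad \kappa=\frac{C\,\Theta R}{\delta}.$$

*Conditional on $E$, the following holds with probability at least $1-\delta$. The operator $T$ has a unique fixed point $z^*$, it satisfies $\|z^*\|\le R$, and*

$$\min\{\|z-z^*\|,R\}\le\kappa\,\|z-T(z)\|\qquad\text{for all }z\in\mathbb R^n.\tag{3}$$

*Consequently, if $\|z^0-z^*\|\le R$, and in particular if $z^0=0$, then Algorithm 1 satisfies*

$$\|z^{k+1}-z^*\|^2\le(1-\kappa^{-2})\,\|z^k-z^*\|^2\qquad\text{for every }k\ge0.\tag{4}$$

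*Remark 1.2.* We have $\mathbb P(E)=v_m$, a known formula (Amelunxen & Bürgisser, 2015b) that also follows from Lemma 3.3 below. This probability can be exponentially small, but its size does not enter $\kappa$. For the orthant, $\Theta=\max\{1,\frac m{n-m+1},\frac{n-m}{m+1}\}$. For every self-dual cone, $\Theta\le4^{n/\min(m,n-m)}$ (Proposition 2.3).

The bound (3) also applies to accelerated variants. By *restarted Halpern iteration* we mean $z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}T(z^k)$, restarted from the current point every $\lceil4\kappa\rceil$ steps.

**Corollary 1.3.** *Fix $\alpha,\delta\in(0,\frac12)$. In the setting of Theorem 1.1, let $\mathcal K$ be self-dual, $\alpha n\le m\le(1-\alpha)n$, and $z^0=0$. Conditional on $E$, with probability at least $1-2\delta$, the following hold for all $\epsilon\in(0,\frac12)$.*

1. *Algorithm 1 reaches $\|z^k-z^*\|\le\epsilon\|z^*\|$ in $O(n^2\log(1/\epsilon))$ iterations.*
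2. *Restarted Halpern iteration does so in $O(n\log(1/\epsilon))$ iterations.*
3. *If $\mathcal K=\mathbb R^n_+$, the two methods permanently identify the optimal basis within $O(n^2\log n)$ and $O(n\log n)$ iterations, respectively.*

*The implied constants depend only on $\alpha$ and $\delta$.*

This covers all products of orthants, second-order cones and semidefinite cones. For $p\times p$ matrices, $n=p(p+1)/2$.

For the orthant, Faust & Fawzi (2022, Theorems 1.1 and 2.8) show that, with conditional probability at least $1-2\delta$, some starting points near $z^*$ converge at exactly a rate $r$ with $1-r^2\le2\log(1/\delta)/(m(n-m))$. So (4) has the optimal order for linear programs in the regime of Corollary 1.3. Up to a constant factor in $1-r^2$, their local rate holds from the first iteration.

For linear programs, the matrix does not have to be Gaussian. Call $B\subseteq[n]$ a *basis* of $A$ if $A_B$ is square and invertible, and write $N=[n]\setminus B$.

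**Theorem 1.4.** *Let $\mathcal K=\mathbb R^n_+$. Let $A$ be obtained from any fixed matrix of rank $m$ by multiplying its columns by independent uniform signs, and let $\bar x,c$ be independent standard Gaussian vectors, independent of $A$. Let $\delta\in(0,\frac12)$ and $S\ge\sqrt n$, and suppose that $\|A_B^{-1}A_N\|_F\le S$ for all but a fraction $\delta/C$ of the bases. Then the conclusion of Theorem 1.1 holds with $R=CS/\delta$ and $\kappa=CnR/\delta$. If every set of $m$ columns is a basis, it holds with $\kappa=C\Theta R/\delta$.*

Only *typical* bases appear here, although (3) concerns every point of $\mathbb R^n$, including points whose sign pattern selects an arbitrarily ill-conditioned basis.

The proofs have two parts. First, we regularise the optimality conditions so that they always have exactly one solution. By symmetry, the size of this solution has the same law as for a random *linear* system. Second, we show that this one-dimensional law controls the nonlinear map in all directions at once. If (3) fails in a single direction, monotonicity forces a certain divergence to have a large Gaussian average nearby. A maximal inequality shows that this is rare. There is no union bound over directions, faces or scales, so no logarithm is lost.

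### 1.2. Related work

Local linear convergence is known for linear programs (Boley, 2013). Under strict complementarity it is also known for semidefinite programs (Kang et al., 2025) and a wider class of cones (Ding et al., 2026). The constants in these results depend on the instance. Global guarantees for restarted primal-dual methods have been expressed through Hoffman constants (Applegate et al., 2023) and level-set geometry (Xiong & Freund, 2026). Restarting Halpern iteration under an error bound is standard (Park & Ryu, 2022; Lu & Yang, 2024).

The closest global probabilistic result is due to Xiong (2025). For Gaussian linear programs with a planted solution and $m$ not too close to $n$, he shows that restarted PDHG identifies the basis in $\widetilde O(n^{2.5}/\delta)$ iterations. The corresponding bound in Corollary 1.3 is $O(n\log n)$ for fixed $\delta$, although both the model and the splitting differ from his. Anagnostides & Sandholm (2024) prove polynomial smoothed bounds for matrix games. Both works concern polyhedral problems. For general cones, Amelunxen & Bürgisser (2015a) analyse a condition number for feasibility, which does not measure the sensitivity of the optimal solution.

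Our symmetry argument extends the sign-flipping argument of Adler & Berenguer (1981) and Faust & Fawzi (2022). Averaging over rotations of a face and its complement is familiar from conic integral geometry (Amelunxen & Lotz, 2017). Proposition 3.4 is a quantitative relative of the almost everywhere differentiability of monotone operators (Mignot, 1976). Stein & Strömberg (1983) used the maximal ergodic theorem to control maximal functions in high dimension, and we borrow that idea.

### 1.3. Organisation

Section 2 introduces the forward map, its regularisation and the intrinsic volumes. Section 3 proves the results above, and Section 4 reads them as bounds on a condition number. Two auxiliary proofs are in Appendix A.

## 2. Preliminaries

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$ and $g$ for a vector with this law. A map $F$ is *firmly nonexpansive* if $\langle F(u)-F(w),u-w\rangle\ge\|F(u)-F(w)\|^2$ for all $u,w$. In that case $F$ and $\mathrm{Id}-F$ are both monotone and 1-Lipschitz.

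### 2.1. DRS for Conic Programming

Every $z$ has a unique Moreau decomposition $z=x-s$ with $x\in\mathcal K$, $s\in\mathcal K^*$ and $\langle x,s\rangle=0$. Following Faust & Fawzi (2022), define the *forward map* $\Psi$, and let $\Phi=\mathrm{Id}-\Psi$:

$$\Psi(z)=\Pi_{L^\perp}x-\Pi_Ls,\qquad\Phi(z)=\Pi_Lx-\Pi_{L^\perp}s .$$

Then $T=\Phi+\hat z$ and $z-T(z)=\Psi(z)-\hat z$. The equation $\Psi(z)=\hat z$ says that $x$ and $s$ are feasible for (1) and (2). Thus $E$ is the event that this equation has a solution.

Both maps are positively homogeneous. If $z'=x'-s'$ is a second Moreau decomposition, then

$$\langle\Psi(z),\Phi(z)\rangle=0,\qquad\langle\Psi(z)-\Psi(z'),\Phi(z)-\Phi(z')\rangle=\langle x,s'\rangle+\langle x',s\rangle\ge0.\tag{5}$$

Hence $\Psi$, $\Phi$ and $T$ are firmly nonexpansive. We use the following standard consequences (Bauschke & Combettes, 2011). The fixed points of $T$ form a closed convex set. The residuals $\|z^k-T(z^k)\|$ of Algorithm 1 are nonincreasing. If a fixed point $z^*$ exists, the iterates converge to a fixed point, and

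$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\|z^k-T(z^k)\|^2 .$$

In particular, (3) implies (4).

### 2.2. Regularisation

For $\lambda\in(0,1]$ put $\Psi_\lambda=\Psi+\lambda\Phi=\mathrm{Id}-(1-\lambda)\Phi$. By the contraction principle, $\Psi_\lambda$ is a bijection of $\mathbb R^n$, and

$$\|\Psi_\lambda(z)-\Psi_\lambda(z')\|\ge\lambda\|z-z'\|.\tag{6}$$

Define

$$F_\lambda=\lambda\,\Phi\circ\Psi_\lambda^{-1},\qquad\nu(w)=\inf\{\|\Phi(z)\|:\Psi(z)=w\}\in[0,\infty].$$

The map $F_\lambda/\lambda$ is the Yosida approximation of the monotone operator $\Phi\circ\Psi^{-1}$.

**Lemma 2.1.** *The map $F_\lambda$ is firmly nonexpansive and positively homogeneous, and $\langle F_\lambda(w),w\rangle=\|F_\lambda(w)\|^2$. Moreover $\|F_\lambda(w)\|/\lambda$ is at most $\nu(w)$, and tends to $\nu(w)$ as $\lambda\downarrow0$.*

*Proof.* See Appendix A. □

### 2.3. Intrinsic volumes

Suppose that $\mathcal K$ is polyhedral. To each face $G$ associate the open cone

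$$U_G=\operatorname{relint}G+\operatorname{relint}(\mathcal K^\circ\cap G^\perp).$$

These cones partition $\mathbb R^n$ up to a null set, and $\Pi_{\mathcal K}=\Pi_{\operatorname{span}G}$ on $U_G$. The *intrinsic volumes* are $v_k=\sum_{\dim G=k}\gamma(U_G)$. For the orthant, $v_k=2^{-n}\binom nk$. The definition extends to all closed convex cones by continuity.

**Fact 2.2** (see McCoy & Tropp, 2014). *Let $\mathcal K$ be a closed convex cone.*

1. *There are polyhedral cones $\mathcal K_i$ with $\Pi_{\mathcal K_i}\to\Pi_{\mathcal K}$ pointwise and $v_k(\mathcal K_i)\to v_k(\mathcal K)$ for every $k$.*
2. *The pair $(\|\Pi_{\mathcal K}g\|^2,\|\Pi_{\mathcal K^\circ}g\|^2)$ has law $\sum_kv_k\,\chi^2_k\otimes\chi^2_{n-k}$.*

We need to bound all the $v_k$ in terms of $v_m$ and $\Theta$. This follows from log-concavity, which was conjectured by Amelunxen (2011). We include a short proof from the Alexandrov-Fenchel inequality, without claiming priority for it.

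**Proposition 2.3.** *The sequence $(v_k)$ is log-concave with no internal zeros. In particular, if $v_m>0$ then $v_{m\pm j}\le\Theta^jv_m$. If $\mathcal K$ is self-dual, then every $v_k$ is positive and $\Theta\le4^{n/\min(m,n-m)}$.*

*Proof.* See Appendix A. □

## 3. Probabilistic Analysis

We treat the two models together. To each we attach a random subspace $W$, which will replace the cone.

**Definition 3.1** (Symmetric models). In both models $\hat z\sim\gamma$, and $\hat z,L,W$ are independent.

- *Rotation model.* The cone is arbitrary and $L$ is uniform among subspaces of codimension $m$. With probability $v_k$, $W=\mathbb R^k\times\{0\}$.
- *Sign model.* The cone is $\mathbb R^n_+$, and $L$ is the image of a fixed subspace of codimension $m$ under uniformly random sign changes. The subspace $W$ is uniform among the $2^n$ coordinate subspaces.

These are the laws of $(L,\hat z)$ in Theorems 1.1 and 1.4. A superscript $W$ means that $\mathcal K$ has been replaced by $W$, so $\Psi^W$ and $F^W_\lambda$ are linear. The kernel of $\Psi^W$ is

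$$Z=(L\cap W)\oplus(L^\perp\cap W^\perp).$$

Put $p_j=\mathbb P(\dim Z=j)$. When $p_0>0$, put

$$q(R)=\mathbb P\big(\|(\Psi^W)^{-1}\hat z\|>R\ \big|\ Z=\{0\}\big).$$

These quantities involve only linear algebra, yet they control the global behaviour of the conic program.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. In either symmetric model, suppose that $p_0>0$ and that $p_j\le2\theta^jp_0$ for all $j\ge1$, where $\theta\ge1$. Let $R\ge1$ and $0<\eta\le1/(36\theta)$. Conditional on $E$, with probability at least $1-C_0(q(R)+\theta\eta)$, the fixed point $z^*$ is unique, $\|z^*\|\le R$, and (3) holds with $\kappa=6R/\eta$.*

### 3.1. Comparison with a linear system

**Lemma 3.3.** *In either symmetric model and for every $\lambda\in(0,1]$, the pairs $(\|\hat z\|,\|F_\lambda(\hat z)\|)$ and $(\|\hat z\|,\|F^W_\lambda(\hat z)\|)$ have the same law. Consequently $\mathbb P(E)=p_0$. If $p_0>0$, the solution $z^*$ of least norm satisfies $\mathbb P(\|z^*\|>R\mid E)=q(R)$.*

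*Proof.* Suppose first that $\mathcal K$ is polyhedral. Denote the first pair by $X$, and let $z=\Psi_\lambda^{-1}(\hat z)$. The Lipschitz map $\Psi_\lambda$ sends null sets to null sets, so $z$ almost surely lies in one of the cones $U_G$.

Fix a face $G$ and let $V=\operatorname{span}G$. Let $z^V$ and $X^V$ be the analogues of $z$ and $X$ with $V$ in place of $\mathcal K$. The bijections $\Psi_\lambda$ and $\Psi_\lambda^V$ agree on $U_G$. Therefore $z\in U_G$ if and only if $z^V\in U_G$, and in that case $X=X^V$.

Let $Q$ be an independent Haar-distributed element of $O(V)\times O(V^\perp)$ in the rotation model, or of the group of sign changes in the sign model. Replacing $(L,\hat z)$ by $(QL,Q\hat z)$ preserves its law, leaves $X^V$ unchanged, and replaces $z^V$ by $Qz^V$. For almost every fixed $u$ we have $\mathbb P(Qu\in U_G)=\gamma(U_G)$, and $z^V$ has a density. Hence, for every Borel set $I$,

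$$\mathbb P(z\in U_G,\ X\in I)=\mathbb P(Qz^V\in U_G,\ X^V\in I)=\gamma(U_G)\,\mathbb P(X^V\in I).$$

Summing over $G$ proves the first claim for polyhedral cones. In the rotation model we use here that the law of $X^V$ depends only on $\dim V$.

For a general cone, take $\mathcal K_i$ as in Fact 2.2, with corresponding maps $\Phi_i$ and solutions $z_i$. By (6), $\|z_i-z\|\le\|\Phi_i(z)-\Phi(z)\|/\lambda\to0$. The identity of laws therefore passes to the limit.

Finally let $\lambda\downarrow0$. By Lemma 2.1, $(\|\hat z\|,\nu(\hat z))$ and $(\|\hat z\|,\nu^W(\hat z))$ have the same law. We have $E=\{\nu(\hat z)<\infty\}$, while almost surely $\nu^W(\hat z)<\infty$ if and only if $Z=\{0\}$. By (5), $\|z^*\|^2=\|\hat z\|^2+\nu(\hat z)^2$, and likewise for $W$. The remaining claims follow. □

### 3.2. A dimension-free maximal inequality

The next result bounds the measure of the points near which $F$ varies quickly in *some* direction, using only the law of $\|F\|$.

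**Proposition 3.4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be firmly nonexpansive and positively homogeneous, with $\langle F(w),w\rangle=\|F(w)\|^2$. For $0<\eta\le\frac14$, let $\mathcal B$ be the set of $w$ such that $\|F(w)\|\le\eta$ and*

$$\|F(w')-F(w)\|>\tfrac12\|w'-w\|\quad\text{for some }w'\text{ with }\|w'-w\|<\eta .$$

*Then, for an absolute constant $C_1$,*

$$\gamma(\mathcal B)\le C_1\Big(\gamma\{\eta<\|F\|\le18\eta\}+\eta^2\,\gamma\{\|F\|\le18\eta\}\Big).$$

*Proof. Step 1: integration by parts.* The map $F$ is differentiable almost everywhere, with $0\le\langle a,DF\,a\rangle\le\|a\|^2$ for all vectors $a$. Set $\operatorname{div}F=0$ at the remaining points. Then $\operatorname{div}F$ is nonnegative, bounded and homogeneous of degree zero.

For $b>0$, let $\psi_b$ equal $1$ on $[0,b]$, vanish on $[2b,\infty)$, and be linear in between. Given $w$ and $\tau>0$, write

$$u=w+\tau g,\qquad\Delta=F(u)-F(w),\qquad h=\langle\Delta,u-w\rangle\ge\|\Delta\|^2 .$$

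As a function of $u$, the field $\psi_b(\|\Delta\|)\Delta$ is bounded and Lipschitz. Its divergence is almost everywhere

$$\psi_b(\|\Delta\|)\operatorname{div}F(u)-\mathbf 1_{\{b<\|\Delta\|<2b\}}\frac{\langle\Delta,DF(u)\Delta\rangle}{b\|\Delta\|},$$

and the subtracted term lies in $[0,2]$. Gaussian integration by parts gives

$$0\le\mathbb E\big[\psi_b(\|\Delta\|)\operatorname{div}F(u)\big]-\tau^{-2}\,\mathbb E\big[\psi_b(\|\Delta\|)\,h\big]\le2\,\mathbb P(b<\|\Delta\|<2b).\tag{7}$$

Define

$$f=\mathbf 1_{\{\|F\|\le9\eta\}}\operatorname{div}F,\qquad\varphi=\psi_\eta(\|F\|).$$

Apply the upper bound in (7) with $w=0$, $\tau=1$ and $b=9\eta$. In this case $\Delta=F(g)$ and $h=\|F(g)\|^2$, so

$$\int f\,d\gamma\le(18\eta)^2\,\gamma\{\|F\|\le18\eta\}+2\,\gamma\{9\eta<\|F\|<18\eta\}.\tag{8}$$

*Step 2: two exceptional sets.* Let $P_t$ be the Ornstein-Uhlenbeck semigroup, written as

$$P_tf(w)=\mathbb E f\big(e^{-t}(w+\tau g)\big),\qquad\tau^2=e^{2t}-1 .$$

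Put

$$\mathcal B_1=\Big\{\sup_{t_1>0}\frac1{t_1}\int_0^{t_1}P_tf\,dt>2^{-11}\Big\},\qquad\mathcal B_2=\Big\{\sup_{0<t\le8\eta^2}|P_t\varphi-\varphi|>\frac1{16}\Big\}.$$

For a strongly continuous semigroup of $L^1$ and $L^\infty$ contractions, the maximal ergodic theorem says that the supremum of the time averages of $f$ exceeds a level $\ell$ on a set of measure at most $2\|f\|_1/\ell$ (Dunford & Schwartz, 1958, Section VIII.7). Hence

$$\gamma(\mathcal B_1)\le2^{12}\int f\,d\gamma.\tag{9}$$

For $\mathcal B_2$, let $\varphi=\sum_k\varphi_k$ be the Hermite expansion. With norms in $L^2(\gamma)$,

$$\|\partial_tP_t\varphi\|_2^2=\sum_kk^2e^{-2kt}\|\varphi_k\|_2^2\le\frac1{2et}\sum_kk\|\varphi_k\|_2^2=\frac{\|\nabla\varphi\|_2^2}{2et}.$$

The supremum defining $\mathcal B_2$ is at most $\int_0^{8\eta^2}|\partial_tP_t\varphi|\,dt$. By Minkowski's inequality, its $L^2$ norm is at most $\sqrt8\,\eta\|\nabla\varphi\|_2$. Also $\|\nabla\varphi\|\le\eta^{-1}\mathbf 1_{\{\eta<\|F\|<2\eta\}}$ almost everywhere. Chebyshev's inequality gives

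$$\gamma(\mathcal B_2)\le2^{11}\,\gamma\{\eta<\|F\|<2\eta\}.\tag{10}$$

By (8)–(10), it suffices to prove that $\mathcal B\subseteq\mathcal B_1\cup\mathcal B_2$.

*Step 3: control in a random direction.* Let $\|F(w)\|\le\eta$ and $w\notin\mathcal B_1\cup\mathcal B_2$. Fix $w'$ with $0<\rho:=\|w'-w\|<\eta$, and put $t_1=\frac12\log(1+16\rho^2)\le8\eta^2$.

Since $w\notin\mathcal B_1$, some $t\in[t_1/2,t_1]$ has $P_tf(w)\le2^{-10}$. The corresponding $\tau$ satisfies

$$2\rho\le\tau\le4\rho\le1,$$

because $\sqrt{1+16\rho^2}\ge1+4\rho^2$. Use the notation $u,\Delta,h$ for this $w$ and $\tau$.

Since $\varphi(w)=1$ and $w\notin\mathcal B_2$, we have $P_t\varphi(w)\ge\frac{15}{16}$. By homogeneity, with probability at least $\frac{15}{16}$ we have $\|F(u)\|\le2\eta e^t\le3\eta$, and hence $\|\Delta\|\le4\eta$.

Homogeneity also gives $f(e^{-t}u)\ge f(u)$. Moreover $\|\Delta\|\le8\eta$ implies $\|F(u)\|\le9\eta$. The lower bound in (7), with $b=4\eta$, therefore yields

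$$\mathbb E\big[h\,\mathbf 1_{\{\|\Delta\|\le4\eta\}}\big]\le\tau^2\,\mathbb Ef(u)\le\tau^2P_tf(w)\le2^{-10}\tau^2 .$$

By Markov's inequality and the previous paragraph,

$$\mathbb P(h\le\tau^2/64)\ge\tfrac78.\tag{11}$$

*Step 4: control in the given direction.* Let $\xi=F(w')-F(w)$. The event $\langle\xi,g\rangle\ge\|\xi\|$ has probability greater than $0.15$. By (11), some value of $g$ lies in this event and also has $h\le\tau^2/64$, so that $\|\Delta\|\le\tau/8$.

Monotonicity of $F$ between $u$ and $w'$ reads $\langle\Delta-\xi,\ \tau g-(w'-w)\rangle\ge0$. For the chosen $g$, it follows that

$$\tau\|\xi\|\le\tau\langle\xi,g\rangle\le h+\rho\|\Delta\|+\rho\|\xi\|\le\frac{\tau^2}{64}+\frac{\rho\tau}8+\frac\tau2\|\xi\| .$$

Thus $\|\xi\|\le\tau/32+\rho/4\le3\rho/8$. As $w'$ was arbitrary, $w\notin\mathcal B$. □

### 3.3. Proof of Theorem 3.2

Take $\lambda=\eta/(2R)$, $F=F_\lambda$ and $J=\mathrm{Id}-F$. By Lemma 2.1, Proposition 3.4 applies for each $L$. Let $\mathcal B_L$ be its exceptional set. This set and its image under $J$ are $\sigma$-compact, jointly with $L$, and so are measurable.

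*The exceptional data are rare.* The range of $\Psi^W$ is orthogonal to $Z$, and it contains $\hat z-F^W_\lambda(\hat z)$. Hence $\|F_\lambda^W(\hat z)\|\ge\|\Pi_Z\hat z\|$. Given $\dim Z=j$, the probability that $\|\Pi_Z\hat z\|\le18\eta$ is at most $(18\eta)^j$. Furthermore,

$$\sum_{j\ge1}p_j(18\eta)^j\le72\,\theta\eta\,p_0\le2p_0 .$$

If $Z=\{0\}$, Lemma 2.1 gives $\|F^W_\lambda(\hat z)\|\le\lambda\|(\Psi^W)^{-1}\hat z\|$. This exceeds $\eta$ with conditional probability at most $q(R)$. Lemma 3.3 now gives

$$\mathbb P(\eta<\|F(\hat z)\|\le18\eta)\le p_0\big(q(R)+72\theta\eta\big),\qquad\mathbb P(\|F(\hat z)\|\le18\eta)\le3p_0 .$$

The map $J$ is 1-Lipschitz, so $|\det DJ|\le1$. On $\mathcal B_L$ it satisfies $\|J(w)\|^2=\|w\|^2-\|F(w)\|^2\ge\|w\|^2-\eta^2$. The area formula therefore gives

$$\gamma(J(\mathcal B_L))\le e^{\eta^2/2}\gamma(\mathcal B_L)\le2\gamma(\mathcal B_L).$$

Averaging Proposition 3.4 over $L$, we obtain

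$$\mathbb P\big(\hat z\in J(\mathcal B_L)\big)\le2C_1p_0\big(q(R)+72\theta\eta+3\eta^2\big).$$

Divide by $\mathbb P(E)=p_0$ and use Lemma 3.3 again. Outside an event of conditional probability at most $C_0(q(R)+\theta\eta)$, we have $\hat z\notin J(\mathcal B_L)$, and the solution $z^*$ of least norm has $\|z^*\|\le R$. Fix such an instance.

*Points within distance $R$.* Put $w=\Psi_\lambda(z^*)$. Then $J(w)=\Psi(z^*)=\hat z$, so $w\notin\mathcal B_L$. Also $\|F(w)\|=\lambda\|\Phi(z^*)\|\le\eta$.

Let $\|z-z^*\|\le R$ and $w'=\Psi_\lambda(z)$. We claim that $\|F(w')-F(w)\|\le\frac12\|w'-w\|$. If $\|w'-w\|<\eta$, this holds because $w\notin\mathcal B_L$. Otherwise it holds because

$$\|F(w')-F(w)\|=\lambda\|\Phi(z)-\Phi(z^*)\|\le\lambda R=\eta/2 .$$

Using (6), we conclude that

$$\|z-T(z)\|=\|J(w')-J(w)\|\ge\tfrac12\|w'-w\|\ge\tfrac\lambda2\|z-z^*\|.\tag{12}$$

So $z^*$ is an isolated fixed point. The fixed points form a convex set, so it is the only one.

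*Points beyond distance $R$.* Let $\|z-z^*\|>R$ and $a=\|z-T(z)\|$. Algorithm 1 started at $z$ converges to $z^*$, with steps and residuals of size at most $a$. Its first iterate within distance $R$ of $z^*$ is at distance at least $R-a$. Applying (12) there gives $a\ge\lambda(R-a)/2$, and hence $a\ge\lambda R/3$.

Together with (12), this proves (3) with $\kappa=3/\lambda=6R/\eta$. □

### 3.4. Proofs of the main results

Let $W$ be the coordinate subspace of a basis $B$, and put $H=A_B^{-1}A_N$. Solving $\Psi^Wz=\hat z$ gives

$$z_B=\hat z_B+H\hat z_N,\qquad z_N=\hat z_N-H^\top\hat z_B.\tag{13}$$

*Proof of Theorem 1.1.* If $\dim W=k$, then almost surely $\dim Z=|k-m|$. Hence $p_0=v_m$, and Proposition 2.3 gives $p_j=v_{m-j}+v_{m+j}\le2\Theta^jp_0$.

Let $B=[m]$. The norm $\|A_B^{-1}e_1\|$ is the reciprocal of the distance from the first row of $A_B$ to the span of the other rows. It is therefore distributed as $1/|g_0|$, with $g_0\sim\mathcal N(0,1)$. By rotation invariance, each of $\|H\hat z_N\|$ and $\|H^\top\hat z_B\|$ is distributed as $\chi_m\chi_{n-m}/|g_0|$, with independent factors. Since $\mathbb P(|g_0|\le b)\le b$, each exceeds $t$ with probability at most $\sqrt{m(n-m)}/t$.

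Also $\mathbb P(\|\hat z\|>t)\le\sqrt n/t\le2\sqrt{m(n-m)}/t$. Taking $t=R/3$ and using (13), we obtain

$$q(R)\le12\sqrt{m(n-m)}/R=12\delta/C .$$

Apply Theorem 3.2 with $\theta=\Theta$ and $\eta=6\delta/(C\Theta)$, so that $6R/\eta=\kappa$. If $C\ge\max\{108,18C_0\}$, this $\eta$ is admissible and the failure probability is at most $\delta$. □

*Proof of Theorem 1.4.* If $W$ is the coordinate subspace of $I\subseteq[n]$, then

$$\dim Z=(|I|-\operatorname{rank}A_I)+(m-\operatorname{rank}A_I).$$

So $I$ can be turned into a basis by adding or removing a total of $\dim Z$ elements. It follows that $p_j\le n^jp_0$, and we may take $\theta=n$. If every set of $m$ columns is a basis, then $\dim Z=\big||I|-m\big|$, and we may take $\theta=\Theta$.

Given $Z=\{0\}$, the set $I$ is a uniformly random basis. Column signs do not affect $\|H\|_F$, and (13) gives $\mathbb E[\|z\|^2\mid H]=n+2\|H\|_F^2$. Therefore $q(R)\le\delta/C+\sqrt3S/R\le3\delta/C$. Apply Theorem 3.2 with $\eta=6\delta/(C\theta)$. □

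*Proof of Corollary 1.3.* By Proposition 2.3, $\Theta\le4^{1/\alpha}$, so $R$ and $\kappa$ are $O(n)$. Item 1 follows from (4).

Halpern iterates stay within distance $\|z^0-z^*\|$ of $z^*$, and satisfy $\|z^k-T(z^k)\|\le2\|z^0-z^*\|/(k+1)$ (Lieder, 2021). By (3), each block of $\lceil4\kappa\rceil$ steps at least halves the distance to $z^*$. This proves item 2.

For the orthant, almost surely on $E$, the point $z^*$ is the vector (13) for some basis $B$, and it is positive exactly on $B$. By the sign changes used in Lemma 3.3, the vector (13) has this sign pattern with probability $2^{-n}$, independently of the magnitudes of its entries. Given $H$, each entry is Gaussian with variance at least $1$. Summing over $B$ gives

$$\mathbb P\big(\min_i|z_i^*|\le\delta/n\ \big|\ E\big)\le\delta .$$

Outside this event, every point within distance $\delta/n$ of $z^*$ has the signs of $z^*$. Item 3 follows from items 1 and 2 with $\epsilon=\delta/(nR)$. □

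## 4. Condition Number Interpretation

For linear programs, Faust & Fawzi (2022, Proposition 4.2) identify $\mathcal C_{\rm loc}=(1-r^2)^{-1/2}$, where $r$ is the local rate, with the sensitivity of $z^*$ to infinitesimal changes of $\hat z$. The bound (3) gives the corresponding statement for finite changes, over any cone.

**Proposition 4.1.** *Suppose that (3) holds and $\|\hat z'-\hat z\|<R/\kappa$. Then the instance with data $(L,\hat z')$ is solvable, and each of its solutions $z'$ satisfies $\|z'-z^*\|\le\kappa\|\hat z'-\hat z\|$.*

*Proof.* The estimate is (3) applied to $z'$. For existence, let $\varepsilon>0$. The equation $\Psi(z)+\varepsilon(z-z^*)=\hat z'$ has a solution $z_\varepsilon$ by the contraction principle. Since $\langle\Psi(z_\varepsilon)-\hat z,\ z_\varepsilon-z^*\rangle\ge0$, we have $\|\Psi(z_\varepsilon)-\hat z\|\le\|\hat z'-\hat z\|$. By (3), $\|z_\varepsilon-z^*\|<R$. Any limit point as $\varepsilon\downarrow0$ solves $\Psi(z)=\hat z'$. □

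In Theorem 1.1, the radius $R/\kappa$ equals $\delta/(C\Theta)$. The perturbation may be chosen with full knowledge of the instance.

*Remark 4.2.* Let $\mathcal C_{\rm glob}$ be the least $\kappa$ for which (3) holds, with $R$ as in Theorem 1.1. Combine that theorem with the bound of Faust and Fawzi quoted in Section 1.1. For Gaussian linear programs, with conditional probability at least $1-3\delta$,

$$\mathcal C_{\rm loc}\le\mathcal C_{\rm glob}\le C^2\,\Theta\,\delta^{-2}\sqrt{2\log(1/\delta)}\;\mathcal C_{\rm loc}.$$

When $m/n$ stays away from $0$ and $1$, the ratio of the two condition numbers is therefore bounded in probability.

## 5. Further Work

We have shown that (4) has the optimal order only for linear programs with $m$ and $n-m$ both proportional to $n$. We do not claim that the dependence on $\Theta$ or $\delta$ is sharp. For very unbalanced dimensions, the trajectory from the origin may avoid the points where (3) is tight, and so converge faster than (4) guarantees.

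The argument uses Gaussian $\bar x$ and $c$ through integration by parts, whereas the local theory needs only spherical symmetry. It would be useful to relax this assumption. Finally, Theorem 1.4 gives a global rate for any sparse matrix with random signs in terms of the conditioning of a uniformly random basis. Estimating that quantity for sparse ensembles is a natural next step.

## References

Adler, I. and Berenguer, S. E. Random linear programs. Technical report, Operations Research Center, University of California, Berkeley, 1981.

Amelunxen, D. *Geometric Analysis of the Condition of the Convex Feasibility Problem*. PhD thesis, Universität Paderborn, 2011.

Amelunxen, D. and Bürgisser, P. Probabilistic analysis of the Grassmann condition number. *Foundations of Computational Mathematics*, 15:3–51, 2015a.

Amelunxen, D. and Bürgisser, P. Intrinsic volumes of symmetric cones and applications in convex programming. *Mathematical Programming*, 149:105–130, 2015b.

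Amelunxen, D. and Lotz, M. Intrinsic volumes of polyhedral cones: a combinatorial perspective. *Discrete & Computational Geometry*, 58, 2017.

Anagnostides, I. and Sandholm, T. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

Applegate, D., Hinder, O., Lu, H., and Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201, 2023.

Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

Boley, D. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM Journal on Optimization*, 23:2183–2207, 2013.

Ding, L., Lu, H., and Yang, J. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

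Dunford, N. and Schwartz, J. T. *Linear Operators, Part I*. Interscience, 1958.

Faust, O. and Fawzi, H. Local linear convergence of Douglas-Rachford for linear programming: a probabilistic analysis. *ICML*, PMLR 162, 2022.

Kang, S., Jiang, X., and Yang, H. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv preprint, 2025.

Lieder, F. On the convergence rate of the Halpern-iteration. *Optimization Letters*, 15:405–418, 2021.

Lions, P. L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

Lu, H. and Yang, J. Restarted Halpern PDHG for linear programming. arXiv preprint, 2024.

McCoy, M. B. and Tropp, J. A. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51:926–963, 2014.

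Mignot, F. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22:130–185, 1976.

O'Donoghue, B., Chu, E., Parikh, N., and Boyd, S. Conic optimization via operator splitting and homogeneous self-dual embedding. *Journal of Optimization Theory and Applications*, 169:1042–1068, 2016.

Park, J. and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, PMLR 162, 2022.

Schneider, R. *Convex Bodies: The Brunn-Minkowski Theory*. Cambridge University Press, second edition, 2014.

Stein, E. M. and Strömberg, J.-O. Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Arkiv för Matematik*, 21:259–269, 1983.

Xiong, Z. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

Xiong, Z. and Freund, R. M. Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097, 2026.

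## A. Proofs

*Lemma 2.1.* If $w=\Psi_\lambda(z_\lambda)$, then $F_\lambda(w)=\lambda\Phi(z_\lambda)$ and $w-F_\lambda(w)=\Psi(z_\lambda)$. The first sentence of the lemma now follows from (5) and homogeneity.

Suppose that $\Psi(z)=w$. Then $\Psi(z_\lambda)-\Psi(z)=-\lambda\Phi(z_\lambda)$, so (5) gives $\langle\Phi(z_\lambda),\Phi(z_\lambda)-\Phi(z)\rangle\le0$. Hence $\|\Phi(z_\lambda)\|\le\|\Phi(z)\|$, and so $\|F_\lambda(w)\|/\lambda\le\nu(w)$.

Conversely, suppose that $\|\Phi(z_\lambda)\|$ has a finite limit along a sequence $\lambda\downarrow0$. Then $z_\lambda=w+(1-\lambda)\Phi(z_\lambda)$ is bounded along this sequence, and its limit points solve $\Psi(z)=w$. The limit is therefore at least $\nu(w)$. □

*Proposition 2.3.* Let $D$ and $D'$ be the intersections of $\mathcal K$ and $\mathcal K^\circ$ with the unit ball. For $a,b>0$ we claim that

$$aD+bD'=\{z:\|\Pi_{\mathcal K}z\|\le a,\ \|\Pi_{\mathcal K^\circ}z\|\le b\}.$$

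The inclusion $\supseteq$ is the Moreau decomposition. For the other inclusion, let $z=x+y$ with $x\in\mathcal K$ and $y\in\mathcal K^\circ$. Then $\|\Pi_{\mathcal K}z\|=\operatorname{dist}(z,\mathcal K^\circ)\le\|x\|$, and similarly $\|\Pi_{\mathcal K^\circ}z\|\le\|y\|$.

The indicator of this set, divided by the Gaussian density, is a function of the two projection norms. Writing $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, Fact 2.2 therefore gives

$$\operatorname{vol}(aD+bD')=\sum_kv_k\,\omega_k\omega_{n-k}\,a^kb^{n-k}.$$

The left side also equals $\sum_k\binom nkV_ka^kb^{n-k}$, where $V_k$ is the mixed volume of $k$ copies of $D$ and $n-k$ copies of $D'$. The Alexandrov-Fenchel inequality gives $V_k^2\ge V_{k-1}V_{k+1}$. Since $D+D'$ has interior, $V_k>0$ exactly when $n-\dim D'\le k\le\dim D$. For both facts, see Schneider (2014, Sections 5.1 and 7.3). Now

$$v_k=\frac{n!\,V_k}{(k!\,\omega_k)\,((n-k)!\,\omega_{n-k})},\qquad k!\,\omega_k=2^k\pi^{(k-1)/2}\,\Gamma\Big(\frac{k+1}2\Big).$$

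The sequence $k!\,\omega_k$ is log-convex. Hence $(v_k)$ is log-concave with no internal zeros.

If $\mathcal K$ is self-dual, then $D'=-D$ and $v_0=v_n$, and $D-D$ contains the unit ball. The Rogers-Shephard inequality $\operatorname{vol}(D-D)\le\binom{2n}n\operatorname{vol}(D)$ (Schneider, 2014, Section 10.1) gives $\omega_n\le4^nv_n\omega_n$. So $v_0=v_n\ge4^{-n}$, and every $v_k$ is positive. By log-concavity,

$$\Big(\frac{v_{m+1}}{v_m}\Big)^{m+1}\le\frac{v_{m+1}}{v_0}\le4^n,\qquad\Big(\frac{v_{m-1}}{v_m}\Big)^{n-m+1}\le\frac{v_{m-1}}{v_n}\le4^n .$$

The bound on $\Theta$ follows. □
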